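# The computational price of minimax estimation on convex models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators built from tests attain the minimax quadratic risk, up to a constant, on every bounded convex model for a Gaussian mean. The maximum likelihood estimator solves a convex program, but it may lose a factor $\sqrt d$ in dimension $d$. We show that, under standard hypotheses of complexity theory, no general method is both optimal and fast.

Unless NP = RP, no polynomial time method is minimax within a factor $O(\log d)$ on all polytopes given by linear inequalities. An analogous result holds for density estimation with Hellinger loss. Under the planted clique hypothesis, every polynomial time method loses a factor of order at least $\sqrt d/\log d$ on some model described by a linear program of polynomial size. The worst-case factor of maximum likelihood is then optimal among such methods, up to one logarithm.

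Under the same hypothesis, a gap remains when the model is fixed once and for all. We give a compact convex subset of $\boldsymbol l_2$, defined by semidefinite constraints, on which the minimax risk at noise level $\sigma$ is at most $\sigma^{2/3}$ while the best risk attainable in time polynomial in $1/\sigma$ is $\sigma^{2/5}$, both up to logarithmic factors.

*AMS subject classifications.* Primary 62C20; secondary 62G05, 68Q17.

*Key words and phrases.* Maximum likelihood, minimax risk, T-estimators, convex models, NP-hardness, planted clique.

## 1 Introduction

### 1.1 Motivations

The constructions of Le Cam (1973) and Birgé (1983 and 2006) turn a family of tests into an estimator whose risk depends only on the metric structure of the model. In the Gaussian setting, estimators of this kind are minimax up to a universal constant on every bounded convex model (Neykov, 2023).

The maximum likelihood estimator (m.l.e.) does not have this property. Proposition 2 of Birgé (2006) exhibits a compact convex subset of $\mathbb R^d$ with minimax risk at most 5, on which the maximal risk of the m.l.e. is at least of order $\sqrt d$. Birgé also points out the drawback of his T-estimators: as a rule, they are too complex to be computed.

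Is this a defect of one construction, or of every optimal estimator? For models of a combinatorial nature, such as sets of sparse matrices of rank one, computational barriers are familiar. But there the m.l.e. is already hard to compute. The question is more interesting for a convex model with a short description, over which any linear function can be optimized in polynomial time. One may then hope for a general method that is as fast as the m.l.e. and as accurate as a T-estimator. We show that this hope conflicts with standard hypotheses of complexity theory.

### 1.2 About the results

Our lower bounds apply to all randomized polynomial time algorithms. These may read the whole description of the model, and their output need not belong to it.

i) Suppose that such an algorithm is minimax within a factor $O(\log d)$ on all polytopes of $\mathbb R^d$ given by linear inequalities. Then NP = RP. If it is minimax within some power of $\log d$, then NP has randomized quasi-polynomial algorithms. The same holds for density estimation on a finite set, with models described by linear programs (Theorem 1). No hypothesis about random instances is needed here.

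ii) Under the planted clique hypothesis, each such algorithm has a risk of order at least $\sqrt d$ on some model which is described by a linear program and has minimax risk $O(\log d)$ (Theorem 2). The m.l.e. never loses more than a factor of order $\sqrt d$. Up to a logarithm, the deficiency that Birgé found in the m.l.e. is therefore shared by all fast methods.

iii) In i) and ii), the model is part of the input. Under the planted clique hypothesis, there is also a single convex model, defined by semidefinite constraints, on which the minimax rate and the best polynomial time rate have different exponents (Theorem 3).

All these lower bounds are conditional. They concern specific models and do not exclude good algorithms for other classes. The linear programs of Theorem 2 use auxiliary variables, and we do not know whether its logarithm can be removed. In Theorem 3 we only bound the minimax risk from above.

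### 1.3 Some earlier work

Fast and nearly minimax estimators are known under additional geometric assumptions. This is the case for quadratically convex orthosymmetric sets (Donoho, Liu and MacGibbon, 1990), symmetric polytopes given by their facets (Javanmard and Zhang, 2012), linear images of $\boldsymbol l_1$-balls (Zhang, 2013), intersections of centered ellipsoids (Juditsky and Nemirovski, 2018) and balls of symmetric norms (Neykov, 2026). By Theorem 1, guarantees with logarithmic losses are unlikely to extend to general polytopes. The behaviour of the m.l.e. on convex sets is studied by Chatterjee (2014) and Prasadan and Neykov (2024).

Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Zhang, Wainwright and Jordan (2014) obtained a gap for sparse regression from a worst-case hypothesis, for algorithms with a sparse output. The parameter sets in those papers are not convex. Chandrasekaran and Jordan (2013) study what is lost by replacing such a set by a tractable convex relaxation. Theorem 3 shows that the relaxation itself, taken as the model, may have a gap.

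On the geometric side, the radius of a convex body is hard to approximate from a membership oracle (Brieden et al., 2001). This says nothing about algorithms that read the defining inequalities. For explicit polytopes, hardness of approximate quadratic maximization is due to Bellare and Rogaway (1995) and Brieden (2002). These results do not suffice here, because we need the *whole* polytope to have a small minimax risk.

Our construction for Theorem 1 borrows the polynomial encodings and the axis-parallel test of Babai, Fortnow and Lund (1991) and Babai et al. (1991). It also uses the idea of gluing along planes from Raz and Safra (1997), and the polytopes of local distributions of linear programming decoding (Feldman, Wainwright and Karger, 2005). We prove what we need directly, without the PCP theorem.

### 1.4 Organization of the paper

Section 2 sets the framework and explains the role of Birgé's example. Sections 3, 4 and 5 contain the three theorems and their proofs. The upper bound for the m.l.e. is proved in the Appendix.

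## 2 The framework and some heuristics

### 2.1 Models and methods

In the Gaussian setting we observe $X=s+\sigma Z$, where $s$ belongs to $\mathbb R^d$ or $\boldsymbol l_2$ and $Z$ has independent standard normal coordinates. The minimax risk over a model $\mathcal S$ is

$$R(\mathcal S,\sigma)=\inf_{\tilde s}\sup_{s\in\mathcal S}\mathbb E_s\|\tilde s-s\|^2 .$$

Outside Section 5 we take $\sigma=1$ and write $R(\mathcal S)$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

**Definition 1** *An* LP-model *is a nonempty bounded set $\mathcal S=\{Bx : Dx\le b\}\subset\mathbb R^d$, where $B$, $D$ and $b$ have rational entries. Its* size *is the number of bits of this description. It is* given by inequalities *if $B$ is the identity. A* polynomial method *is a randomized algorithm which receives $B$, $D$, $b$ and $X$, and returns some $\hat s\in\mathbb R^d$ in time polynomial in the size.*

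An algorithm reads only finitely many binary digits of $X$. In our reductions these digits can be generated with an error $2^{-q}$ in total variation at a cost polynomial in $q$, and we neglect such errors. A method is always stopped at its time bound, even when its input is not a valid model.

### 2.2 What maximum likelihood achieves

On an LP-model the m.l.e. solves a convex quadratic program, so it is a polynomial method. The next bound is essentially contained in Prasadan and Neykov (2024).

**Proposition 1** *On any compact convex set $\mathcal S\subset\mathbb R^d$, the m.l.e. satisfies*

$$\sup_{s\in\mathcal S}\mathbb E_s\|\hat s-s\|^2\le C\sqrt d\,R(\mathcal S).$$

### 2.3 Hiding a spike

Birgé's example is the convex hull of a ball of radius 2 and two opposite points at a distance of order $d^{1/4}$. Its minimax risk is small for the following reason.

**Lemma 1** *If all points of $\mathcal S$ lie within distance $\delta$ of some line, then $R(\mathcal S)\le1+\delta^2$.*

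*Proof:* Project $X$ onto the line. □

This estimator needs the direction of the spike. We shall write linear inequalities that force a polytope to have such a shape, with a direction that encodes the solution of a hard problem. A good estimator would then reveal the solution.

Two difficulties arise. A polytope that relaxes a hard problem contains many spurious points, and all of them must be close to the line. Moreover, the observation $X$ carries information about the solution, so we have to produce it without knowing that solution.

## 3 Attaining the minimax risk is NP-hard

### 3.1 The result

We also consider the i.i.d. setting on a set with $d$ points and its uniform probability. There a model is an LP-model made of densities, the loss is $h^2(s,\hat s)=\frac12\int(\sqrt s-\sqrt{\hat s})^2$, and a polynomial method runs in time polynomial in the size of the model and the number of observations.

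In both settings, a method *has ratio $\rho$* on a class of models if its maximal risk on each of them is at most $\rho(d)$ times the minimax risk. In the i.i.d. setting this is required for all sample sizes.

**Theorem 1** *Let $\rho(d)=K(\log 2d)^p$ with $K,p\ge1$. Assume that some polynomial method has ratio $\rho$ on one of the following classes:*

*i) the models given by inequalities, in the Gaussian setting;*

*ii) the LP-models of densities with values in $[1/2,2]$, in the i.i.d. setting.*

*Then every problem in NP has a randomized algorithm with one-sided error that runs in time $\exp[O((\log n)^p)]$ on inputs of length $n$. In particular, if $p=1$, then* NP = RP.

### 3.2 The polytope attached to a formula

Let $\varphi$ be a 3-CNF formula with $n$ variables. Fix an integer $f\ge2$, a positive multiple $t$ of 6 with $f^{t/3}\ge n$, a number $\varepsilon\in(0,1]$ and a prime $Q$ such that

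$$Q\ge2^{13}f^2t^7\varepsilon^{-4}.\tag{3.1}$$

Let $\mathbb F$ be the field with $Q$ elements, $\mathbb H=\{0,\dots,f-1\}\subset\mathbb F$ and $\gamma=f/Q$.

A *flat* of dimension $j$ is a subset of $\mathbb F^t$ obtained by fixing $t-j$ coordinates. *Lines* and *planes* are flats of dimension 1 and 2. A *word* on a flat is a polynomial function of degree less than $f$ in each free coordinate. Every function from $\mathbb H^t$ to $\mathbb F$ extends to a unique word on $\mathbb F^t$. By the Schwartz–Zippel lemma,

$$\text{two distinct words on a flat of dimension } j \text{ agree on a proportion at most } j\gamma \text{ of its points.}\tag{3.2}$$

The same is true of vector-valued words.

Index the variables of $\varphi$ by $\mathbb H^{t/3}$, after adding variables that unit clauses force to be false. Attach each clause to a triple $(u_1,u_2,u_3)\in\mathbb H^t$ that lists its variables, with repetitions if needed. An assignment $x$ is encoded by the word that extends the table

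$$(u_1,u_2,u_3)\mapsto x_{u_1}+2x_{u_2}+4x_{u_3}.$$

Call a word on a line $\ell$ *legal* if the following conditions hold on $\ell\cap\mathbb H^t$, which may be empty.

a) Its values lie in $\{0,\dots,7\}$. We read them as three bits, one for each block of coordinates.

b) The bits of the two blocks that do not contain the direction of $\ell$ are constant.

c) At each point, the three bits satisfy the clauses attached to that point. At a point $(u,u,u)$, they are equal.

If a word on $\mathbb F^t$ is legal on every line, then by b) each bit depends only on its own block. By c), the word encodes a satisfying assignment. The converse is clear.

Let $\mathcal P$ be the set of all families $\mu=(\mu_F)$, indexed by the flats of dimension at most 2, such that:

- $\mu_F$ is a probability on the words on $F$;
- if $F'\subset F$, then $\mu_{F'}$ is the image of $\mu_F$ under restriction;
- for each line $\ell$, the probability $\mu_\ell$ charges only legal words.

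This is a polytope. Its number $d$ of coordinates satisfies $Q^t\le d\le t^2Q^{t+f^2}$, and its inequalities can be written in time polynomial in $d$. We call $\mu_F(c)$ the *mass* of the word $c$. Restricting a word cannot decrease its mass.

For a point $i$, write $y_i=\mu_{\{i\}}$, which is a probability on $\mathbb F$. For arrays $y=(y_i(a))$ we use the norm

$$|y|^2=Q^{-t}\sum_{i,a}y_i(a)^2$$

and the corresponding scalar product. Thus $|y|\le1$ on $\mathcal P$.

Assume from now on that $\varphi$ has exactly one satisfying assignment, encoded by the word $c^*$. The Dirac masses at the restrictions of $c^*$ form a point $\mu^*\in\mathcal P$, for which $y_i^*(a)=\mathbb 1_{a=c_i^*}$.

**Proposition 2** *i) Every $\mu\in\mathcal P$ satisfies $|y-wy^*|^2\le3\varepsilon$, where $w=\langle y,y^*\rangle$.*

*ii) Given any array $\hat y$ with $|\hat y-y^*|\le1/10$, one can find the satisfying assignment in polynomial time.*

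### 3.3 Proof of Proposition 2

Fix $\mu\in\mathcal P$. For a word $c$ on a flat $F$ of any dimension, let $w(c)$ be the average of $y_i(c_i)$ over $i\in F$.

**Lemma 2** *For every line $\ell\subset F$ and every $i\in\ell$, we have $y_i(c_i)\ge\mu_\ell(c|_\ell)\ge w(c)-t\gamma$.*

*Proof:* The first inequality holds by restriction. By (3.2), the average of $y_i(c_i)$ over $\ell$ is at most $\mu_\ell(c|_\ell)+\gamma$. In particular, the value of $i\mapsto y_i(c_i)$ at any point is at least its average over any line of $F$ through that point, minus $\gamma$. Start from the bound for $\mu_\ell(c|_\ell)$ and apply this fact successively in each of the other free directions of $F$. □

The next lemma rebuilds a word from a partial function that looks like a word on every line.

**Lemma 3** *Let $\gamma\le\zeta\le(32ft^2)^{-1}$. Let $G$ be a subset of a flat $F$ whose complement has density at most $\zeta$. Let $g:G\to\mathbb F^f$ be such that, for every line $\ell\subset F$, some vector-valued word on $\ell$ coincides with $g$ on $\ell\cap G$. Then some vector-valued word on $F$ coincides with $g$ on a subset of $F$ of density at least $1-8t\zeta$.*

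*Proof:* We use induction on $j=\dim F$, and allow the complement of $G$ to have density up to $\zeta_j=\zeta(1+1/t)^{t-j}\le3\zeta$. The cases $j\le1$ are clear.

Let $c$ be any word on $F$, and let $\alpha$ be the density in $F$ of $E=\{i\in G:g_i=c_i\}$. On each line $\ell$, either $E\cap\ell=G\cap\ell$, or $E$ has density at most $\gamma$. The variance of $\mathbb 1_E$ on $\ell$ is therefore at most $\gamma$ plus the density of $\ell\setminus G$. The Efron–Stein inequality gives

$$\alpha(1-\alpha)\le t(\gamma+3\zeta)\le4t\zeta .$$

Hence either $\alpha\le8t\zeta$ or $\alpha\ge1-8t\zeta$. It suffices to find a word with $\alpha>8t\zeta$.

Cut $F$ into $Q$ parallel slices of dimension $j-1$. By Markov's inequality, the induction hypothesis applies to at least $Q/(t+1)\ge f$ of them. Each such slice carries a word that coincides with $g$ on a proportion at least $1-8t\zeta$ of the slice. Let $c$ be the word on $F$ that interpolates $f$ of these slice words.

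Consider one more of these slices. On a proportion at least $1-8t\zeta(f+1)>t\gamma$ of the transversal lines, $g$ is defined and agrees with all $f+1$ slice words. On such a line, the word provided by the assumption agrees with $c$ at $f$ points, hence everywhere. By (3.2), the additional slice word is also a restriction of $c$. It follows that $\alpha\ge(1-8t\zeta)/(t+1)>8t\zeta$. □

The main step is to show that, at most points, every symbol of large probability comes from a global word.

**Lemma 4** *The following holds for all $o\in\mathbb F^t$ outside a set of density at most $\varepsilon$. If $y_o(a)\ge\varepsilon$, there exists a word $c$ on $\mathbb F^t$ with $c_o=a$ and $w(c)\ge\varepsilon/2$.*

*Proof:* Set $\eta=\varepsilon/(8t)$ and $\zeta=\varepsilon/(64ft^2)$. By (3.1),

$$\gamma\le\zeta,\qquad t\gamma\le\eta,\qquad 8t\zeta\le\eta,\qquad 2t^2\gamma/\eta^2\le\varepsilon\zeta/t .$$

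Call a point $i$ *regular* if, for every line or plane $F$ through $i$ and every $a\in\mathbb F$, some word on $F$ with value $a$ at $i$ has mass at least $y_i(a)-\eta$. The other words with this value then have total mass at most $\eta$. Therefore,

$$\text{two words of mass larger than }\eta\text{ on a line or a plane that agree at a regular point are equal.}\tag{3.3}$$

Most points are regular. Indeed, draw $c$ and $c'$ independently from $\mu_F$. By (3.2), the average over $i\in F$ of $\mathbb P[c\ne c',\,c_i=c'_i]$ is at most $2\gamma$. If regularity fails at $i$ for $F$ and $a$, then $y_i(a)>\eta$ and this probability is at least

$$y_i(a)^2-y_i(a)\,[y_i(a)-\eta]>\eta^2 .$$

Lines and planes have at most $t^2$ directions in all. Irregular points thus have density at most $2t^2\gamma/\eta^2\le\varepsilon\zeta/t$.

Let $F_j$ be the flat through $o$ whose first $j$ coordinates are free. By Markov's inequality, for all $o$ outside a set of density at most $\varepsilon$, irregular points have density at most $\zeta$ in each of $F_0,\dots,F_{t-1}$. Fix such an $o$, and let $y_o(a)\ge\varepsilon$. We construct words $c^j$ on $F_j$ with

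$$c^j_o=a\qquad\text{and}\qquad w(c^j)\ge\varepsilon_j:=\varepsilon-4j\eta .$$

Since $\varepsilon_t=\varepsilon/2$, this will prove the lemma. The case $j=0$ is given. Note that $\varepsilon_j-2\eta>\eta$ for all $j\le t$.

Suppose that $c^j$ has been built, and call direction $j+1$ vertical. By Lemma 2, the restrictions of $c^j$ to the points and lines of $F_j$ have mass at least $\varepsilon_j-\eta$. For each regular $i\in F_j$, the vertical line through $i$ therefore carries a word $g_i$ with value $c^j_i$ at $i$ and mass at least $\varepsilon_j-2\eta$. We identify $g_i$ with its vector of coefficients in $\mathbb F^f$.

Let $\ell\subset F_j$ be a line that contains a regular point $i$. The vertical plane through $\ell$ carries a word $b$ with $b_i=c^j_i$ and mass larger than $\eta$. By (3.3), $b$ coincides with $c^j$ on $\ell$. By (3.3) again, its restriction to the vertical line through any regular $i'\in\ell$ is $g_{i'}$. So $g$ satisfies the assumption of Lemma 3.

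That lemma provides a word $c^{j+1}$ on $F_{j+1}$ whose vertical restrictions are the $g_i$ for a proportion at least $1-\eta$ of the points $i\in F_j$. By (3.2) it extends $c^j$, and

$$w(c^{j+1})\ge(1-\eta)(\varepsilon_j-2\eta)\ge\varepsilon_{j+1}.\qquad\square$$

We can now prove i). By Lemma 2, a word with $w(c)\ge\varepsilon/2$ has positive mass on every line. It is then legal on every line, so it equals $c^*$. By Lemma 4, outside a set of points of density at most $\varepsilon$, all symbols $a\neq c^*_o$ satisfy $y_o(a)<\varepsilon$. Hence

$$Q^{-t}\sum_i\sum_{a\ne c_i^*}y_i(a)^2\le2\varepsilon .$$

The numbers $y_i(c_i^*)$ lie in $[0,1]$, have average $w$, and are at least $w-t\gamma$ by Lemma 2. Their variance is at most their mean absolute deviation, which is at most $2t\gamma\le\varepsilon$. This gives i).

For ii), maximize $\langle\hat y,y\rangle$ over $\mathcal P$ by linear programming. A maximizer satisfies

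$$\langle y^*,y\rangle\ge\langle\hat y,y\rangle-0.1\ge\langle\hat y,y^*\rangle-0.1\ge0.8 .$$

By Lemma 2, $y_i(c_i^*)\ge0.8-t\gamma>1/2$ at every point $i$. One reads off $c^*$, and hence the assignment. □

### 3.4 Proof of Theorem 1

Valiant and Vazirani (1986) give a randomized polynomial time reduction from SAT with two properties. It preserves unsatisfiability, and it turns a satisfiable formula into one with a unique satisfying assignment with at least inverse polynomial probability. The usual conversion to 3-CNF can be made to preserve the number of solutions. It is therefore enough to find the solution of $\varphi$ when it is unique. Any proposed solution is checked, so errors are one-sided.

**Choice of the parameters.** Let $L=\log n$, $f=\lceil L^{1/3}\rceil$ and $t=6\lceil L/(2\log f)\rceil$. Take a prime $Q$ between $L^{4p+10}$ and $2L^{4p+10}$. Then $(t+f^2)\log Q=O(L)$, so $d$ is polynomial in $n$. Set

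$$r=\left\lceil\sqrt{16000\,\rho(d)}\right\rceil\qquad\text{and}\qquad\varepsilon=r^{-2}.$$

We have $r^2=O(L^p)$, and (3.1) holds for large $n$.

**The Gaussian setting.** Let $\mu'$ denote the coordinates of $\mu$ attached to lines and planes. The model

$$\mathcal S=\left\{\left(rQ^{-t/2}y,\ d^{-1}\mu'\right):\mu\in\mathcal P\right\}\subset\mathbb R^d$$

is given by inequalities. Its first block has Euclidean norm $r|y|$, and its second block has norm at most 1. Proposition 2 and Lemma 1 give $R(\mathcal S)\le1+3\varepsilon r^2+1=5$.

Let $s^*\in\mathcal S$ correspond to $\mu^*$. The risk of the method at $s^*$ is at most $5\rho(d)\le r^2/200$. The event $\Omega=\{\|\hat s-s^*\|\le r/10\}$ thus has $\mathbb P_{s^*}$-probability at least $1/2$. On $\Omega$, Proposition 2 ii) yields the solution.

We cannot simulate $\mathbb P_{s^*}$, but we can run the method on pure noise. By the Cauchy–Schwarz inequality,

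$$\frac14\le\mathbb P_{s^*}[\Omega]^2\le\mathbb P_0[\Omega]\;\mathbb E_0\!\left[\left(\frac{d\mathbb P_{s^*}}{d\mathbb P_0}\right)^2\right]=\mathbb P_0[\Omega]\,e^{\|s^*\|^2}\le\mathbb P_0[\Omega]\,e^{r^2+1}.\tag{3.4}$$

Hence $O(e^{r^2})$ independent runs find the solution with probability at least $1/2$. The total time is $\exp[O(L^p)]$.

**The i.i.d. setting.** On $\mathbb F^t\times\mathbb F$, which has at most $d$ points, consider the densities

$$s_y(i,a)=1-Q^{-1}+y_i(a),\qquad\mu\in\mathcal P .$$

They form an LP-model and take values in $[1/2,2]$. For any two arrays such that $s_y$ and $s_{y'}$ take values in this interval,

$$\frac{|y-y'|^2}{16Q}\le h^2(s_y,s_{y'})\le\frac{|y-y'|^2}{4Q}.\tag{3.5}$$

Take $Qr^2$ observations. The set $\{(i,a):a=c_i^*\}$ has probability $(1-Q^{-1}+w)/Q\le2/Q$. Its empirical frequency gives an estimator $\tilde w\in[0,1]$ of $w$ with quadratic risk at most $2/r^2$. Put $\tilde y=\tilde wy^*+(1-\tilde w)/Q$. By Proposition 2,

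$$\mathbb E|\tilde y-y|^2\le3\left(3\varepsilon+2r^{-2}+Q^{-1}\right)\le18r^{-2}.$$

By (3.5), the minimax risk is at most $5/(Qr^2)$.

Truncate the output of the method to $[1/2,2]$, which does not increase the loss, and write it as $s_{\hat y}$. When the true density is $s_{y^*}$, (3.5) gives $\mathbb E|\hat y-y^*|^2\le80\rho(d)/r^2\le1/200$. So $|\hat y-y^*|\le1/10$ with probability at least $1/2$.

Finally, $\int s_{y^*}^2\le1+1/Q$. The likelihood ratio of the sample with respect to a uniform sample therefore has second moment at most $e^{r^2}$. We run the method on uniform samples and conclude as in (3.4). □

## 4 The best ratio attainable in polynomial time

### 4.1 The assumption and the result

**Assumption 1** *There is an integer $A\ge3$ with the following property. Consider testing the random graph $G(k^A,1/2)$ against the same graph with a clique added on $k$ uniformly chosen vertices. For every randomized polynomial time test, the sum of the two error probabilities is at least $1/2$ for all large $k$.*

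The usual planted clique conjecture asserts this for every $A>2$. One value of $A$, however large, is enough for us.

**Theorem 2** *Let Assumption 1 hold. For every polynomial method and all large $d$, there exists an LP-model $\mathcal S\subset\mathbb R^d$ of size at most $d^{CA}$ such that*

$$R(\mathcal S)\le CA\log d\qquad\text{and}\qquad\sup_{s\in\mathcal S}\mathbb E_s\|\hat s-s\|^2\ge c\sqrt d .$$

Together with Proposition 1, this shows that under Assumption 1 the best ratio of a polynomial method on LP-models lies between $c\sqrt d/(A\log d)$ and $C\sqrt d$.

### 4.2 Some preliminary results

Let $N_0=k^A$, $N=N_0^3$ and $L=\log N$. Given the graph, add $N-N_0$ vertices, draw the new edges independently with probability $1/2$, and relabel all vertices at random. Let $T$ be the set of the original vertices. Let $W$ be the $\pm1$ adjacency matrix of the large graph, with ones on the diagonal.

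Under the null hypothesis, the large graph is $G(N,1/2)$. Under the alternative, it has a clique planted on a uniform set $S$ of size $k$. The following lemma provides a noisy observation of $S$.

**Lemma 5** *Let $0<\tau\le1$ and $Y=\tau\mathbb 1_T+Z$. Under the alternative, the conditional distribution of $Y$ given $(S,W)$ is within $o(1)$ of $\mathcal N(\tau\mathbb 1_S,I)$ in total variation.*

*Proof:* Given $(S,W)$, the set $T\setminus S$ is a uniform subset of size $N_0-k$ of the complement of $S$. Let $J$ be the size of the intersection of two independent copies of it. The $\chi^2$ divergence between the two distributions is $\mathbb E[e^{\tau^2J}]-1$. It tends to zero, since $\mathbb P[J\ge j]\le[N_0^2/(N-k)]^j$. □

Call a set $\hat S$ of vertices *dense* if $|\hat S|\ge\sqrt k/4$ and $\mathbb 1_{\hat S}^\top W\mathbb 1_{\hat S}\ge|\hat S|^2/2$. Our tests compute a set $\hat S$ and reject the null hypothesis when it is dense.

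**Lemma 6** *Under the null hypothesis, the probability that a dense set exists tends to zero. Under the alternative, $\hat S$ is dense as soon as $|\hat S\triangle S'|\le|S'|/20$ for some $S'\subset S$ with $|S'|\ge\sqrt k/2$.*

*Proof:* Under the null hypothesis, a given set of size $j\ge4$ is dense with probability at most $e^{-j^2/64}$, by Hoeffding's inequality. There are at most $N^j$ such sets, and $L=o(\sqrt k)$.

Under the alternative, $|\hat S|\ge\sqrt k/4$ and at least 90% of $\hat S$ lies in the clique. Hence $\mathbb 1_{\hat S}^\top W\mathbb 1_{\hat S}\ge(2\times0.81-1)|\hat S|^2$. □

### 4.3 Proof of Theorem 2

Set $d=k$ and $\tau=1/10$. We build a model and an observation from $(W,Y)$, and analyze the construction under the alternative.

**A polytope with a spike.** Form a set $U$ by keeping each vertex independently with probability $k^{-1/2}$, and put $S'=S\cap U$. Define

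$$\mathcal P'=\Big\{x\in[0,1]^N:\ \sum_ix_i\le k,\quad\sum_{i\in U}x_i\le\lceil2\sqrt k\rceil,\quad\|Wx-kx\|_\infty\le\lceil2\sqrt{kL}\rceil\Big\}.$$

Write $W=\mathbb 1_S\mathbb 1_S^\top+W_0$, so that $W_0$ vanishes on $S\times S$. With probability $1-o(1)$, the following three properties hold:

- $\sqrt k/2\le|S'|\le2\sqrt k$;
- $\|W_0\mathbb 1_S\|_\infty\le2\sqrt{kL}$;
- all $k\times k$ submatrices of $W_0$ have operator norm at most $C\sqrt{kL}$.

The first follows from Chebyshev's inequality and the second from Hoeffding's. For the third, apply Hoeffding's inequality to $u^\top W_0v$, where $u$ and $v$ range over $1/4$-nets of the unit spheres of the coordinate subspaces of dimension $k$. There are at most $(9N)^{2k}$ such pairs, and the diagonal of $W_0$ contributes at most 1.

On this event, $\mathbb 1_S\in\mathcal P'$. For $x\in\mathcal P'$, put $a=\langle\mathbb 1_S,x\rangle/k\in[0,1]$ and $z=x-a\mathbb 1_S$. Then

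$$kz=W_0x-(Wx-kx).$$

The vector $x$ is a convex combination of indicators of sets of size at most $k$. Hence $\|z_I\|\le C\sqrt L$ for every set $I$ of $k$ coordinates. Choose for $I$ the $k$ coordinates of $z$ that are largest in absolute value. All the others are then bounded by $C\sqrt{L/k}$. The constraint on $U$ now gives

$$\|z_U\|_1\le C\sqrt k\qquad\text{and}\qquad\|z_U\|^2\le CL+C\sqrt{L/k}\,\|z_U\|_1\le CL.\tag{4.1}$$

**Reduction of the dimension.** Draw $X\sim\mathcal N(0,I_d)$ and a standard Gaussian matrix $G'$ with $d$ rows and columns indexed by $U$. Set

$$u=\frac X{\|X\|},\qquad G=uY_U^\top+(I-uu^\top)G',\qquad\Phi=\frac G{\sqrt d},\qquad\mathcal S=\{\tau\Phi x_U:x\in\mathcal P'\}.$$

We run the method on $\mathcal S$ and $X$. For this purpose $\Phi$ is rounded to $d$ binary digits, which has an exponentially small effect on all that follows.

Let $\theta=\tau\mathbb 1_{S'}\in\mathbb R^U$. Given $(S,W,U)$, compare the distribution of $(G,X)$ with the *ideal* one, under which $G$ is standard Gaussian and $X=\Phi\theta+Z$ with $Z$ independent. We claim that their total variation distance is at most $0.01+o(1)$.

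By Lemma 5, we may assume that $Y_U\sim\mathcal N(\theta,I)$. Then $G-u\theta^\top$ is standard Gaussian and independent of $X$. Put

$$e=\theta/\|\theta\|,\qquad g=Ge,\qquad\beta=\|\theta\|^2/d .$$

The matrix $G(I-ee^\top)$ has the same distribution in both experiments and is independent of $(g,X)$. In our construction, $X\sim\mathcal N(0,I)$ and $g\mid X\sim\mathcal N(\|\theta\|u,I)$. In the ideal experiment,

$$X\sim\mathcal N\big(0,(1+\beta)I\big),\qquad g\mid X\sim\mathcal N\Big(\frac{\sqrt\beta}{1+\beta}X,\ \frac I{1+\beta}\Big).$$

The Kullback–Leibler divergence of the ideal distribution with respect to ours is therefore

$$\frac{d\beta^2}{2(1+\beta)}+\frac{\|\theta\|^2}2\,\mathbb E\left[\left(\frac{\|Z\|}{\sqrt{d(1+\beta)}}-1\right)^2\right].$$

Since $\|\theta\|^2\le\sqrt d/50$, the first term is at most $1/5000$ and the second is $O(d^{-1/2})$. The claim follows from Pinsker's inequality.

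**The minimax risk.** We now work in the ideal experiment, where the true mean is $s^*=\Phi\theta\in\mathcal S$. With probability $1-o(1)$,

$$\|\Phi v\|\le C\big(\|v\|+\sqrt{L/d}\,\|v\|_1\big)\ \text{ for all }v,\qquad\|\Phi^\top s^*-\theta\|_\infty\le\tau/4.\tag{4.2}$$

For the first bound, a net argument shows that all submatrices of $\Phi$ with at most $\lceil d/L\rceil$ columns have operator norm at most $C$. One then splits $v$ into blocks of this size, by decreasing absolute values of the coordinates.

For the second, let $\Phi_i$ be a column of $\Phi$. Given $\Phi_i$, the variable $\Phi_i^\top s^*-\theta_i\|\Phi_i\|^2$ is centered Gaussian with variance at most $\|\Phi_i\|^2\|\theta\|^2/d$. Moreover $\max_i\big|\|\Phi_i\|^2-1\big|\to0$ in probability. A union bound concludes.

By (4.1) and (4.2), every point of $\mathcal S$ lies within distance $C\sqrt L$ of the line spanned by $s^*$. Lemma 1 gives $R(\mathcal S)\le CA\log d$. The size of $\mathcal S$ is at most $d^{CA}$.

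**The test.** Suppose that, for infinitely many $d$, the maximal risk of the method is less than $c_0\sqrt d$ on all models with these two properties. For such $d$, we have $\|\hat s-s^*\|^2\le10c_0\sqrt k$ with probability at least $0.9-o(1)$. Let

$$\hat S=\{i\in U:\Phi_i^\top\hat s>\tau/2\}.$$

By (4.2), each $i\in\hat S\triangle S'$ satisfies $|\Phi_i^\top(\hat s-s^*)|\ge\tau/4$. Take any $j\le\sqrt k$ of these indices, and let $v$ be the vector of the corresponding signs. By (4.2) again,

$$j\tau/4\le\|\Phi v\|\,\|\hat s-s^*\|\le C\sqrt j\,\|\hat s-s^*\|,$$

so that $j\le Cc_0\sqrt k$. If $c_0$ is a small enough universal constant, it follows that $|\hat S\triangle S'|\le\sqrt k/40\le|S'|/20$.

By Lemma 6, the resulting polynomial time test has a sum of errors at most $0.11+o(1)$ for infinitely many $k$. This contradicts Assumption 1. □

## 5 A fixed convex model with two rates of convergence

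### 5.1 The model and the result

In the previous sections, a good estimator was easy to compute once the spike was known. We now consider a single model, in which no particular direction is hidden.

Let $A\ge3$ be an integer, $k_j=2^{4j}$ and $N_j=k_j^{3A}$. Arrange the coordinates of $\boldsymbol l_2$ into square matrices of sizes $N_1,N_2,\dots$, and set

$$\mathcal S=\prod_{j\ge1}\mathcal S_j,\qquad\mathcal S_j=\Big\{M\in\mathbb R^{N_j\times N_j}:\ M\succeq0,\ \operatorname{tr}M\le2^{-j},\ \sum_{a,b}|M_{ab}|\le2^{3j}\Big\}.$$

Each $\mathcal S_j$ is the usual semidefinite relaxation for sparse principal components (d'Aspremont et al., 2007). Its elements have Frobenius norm at most $2^{-j}$, so $\mathcal S$ is compact and convex.

The noise level $\sigma$ ranges over $\{2^{-n}:n\ge1\}$. An estimator is called *fast* if a randomized algorithm computes it from $\sigma$ and $X$ in time polynomial in $1/\sigma$. Write $\lambda=\log(1/\sigma)$, and let $C_A$ and $c_A$ denote positive constants that depend only on $A$.

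**Theorem 3** *i) The minimax risk satisfies $R(\mathcal S,\sigma)\le C_A\,\sigma^{2/3}\lambda^{3/2}$.*

*ii) Some fast estimator has maximal risk at most $C_A\,\sigma^{2/5}\lambda^{1/2}$ on $\mathcal S$.*

*iii) If Assumption 1 holds with this value of $A$, every fast estimator has maximal risk at least $c_A\,\sigma^{2/5}\lambda^{-1/5}$ on $\mathcal S$ for all small $\sigma$.*

If Assumption 1 also holds for circuits of polynomial size, the proof gives iii) for such circuits. In that case, no amount of computation on the model before seeing the data can close the gap.

### 5.2 Proof of Theorem 3

Put $L_j=\log N_j\le CAj$.

**Proof of i).** Let $M\in\mathcal S_j$ and $1\le q\le N_j$. Let $I$ index $q$ rows of $M$ with largest $\boldsymbol l_1$-norms. Write $M$ in blocks according to $I$ and its complement, and let $M^I$ be the matrix obtained by keeping only the block $M_{11}$.

Each row outside $I$ has $\boldsymbol l_1$-norm at most $2^{3j}/q$. The symmetric block $M_{22}$ therefore has operator norm at most $2^{3j}/q$. Writing $M=VV^\top$, one sees that $\|M_{12}\|^2\le\operatorname{tr}(M_{11})\|M_{22}\|_{\rm op}$. Also $\|M_{22}\|^2\le\operatorname{tr}(M_{22})\|M_{22}\|_{\rm op}$. Hence

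$$\|M-M^I\|^2\le2^{2j+1}/q .$$

Let $\tilde M$ be the least squares estimator over the positive semidefinite matrices of trace at most $2^{-j}$ that are supported on some principal $q\times q$ block. Then

$$\|\tilde M-M\|^2\le\|M^I-M\|^2+2\sigma\langle Z,\tilde M-M^I\rangle .$$

We have $\mathbb E\langle Z,M^I\rangle=0$. Moreover, by Gaussian concentration and a union bound,

$$\mathbb E\langle Z,\tilde M\rangle\le2^{-j}\,\mathbb E\max_{|I'|=q}\|Z_{I'\times I'}\|_{\rm op}\le C\,2^{-j}\sqrt{qL_j}.$$

Choose $q=\lceil2^{2j}\sigma^{-2/3}\rceil\wedge N_j$, noting that $M^I=M$ when $q=N_j$. The risk on block $j$ is then at most $C\sigma^{2/3}\sqrt{L_j}$. Use this estimator for $j\le\log_2(1/\sigma)$, and estimate the other blocks by zero, at a total cost of at most $\sigma^2$. Summing over $j$ gives i).

**Proof of ii).** Let $\hat M$ be the projection of block $j$ of $X$ onto the $\boldsymbol l_1$-ball of radius $2^{3j}$. Then $\|\hat M-M\|^2\le\sigma\langle Z,\hat M-M\rangle$, so its risk is at most $C\sigma2^{3j}\sqrt{L_j}$. Use it when $2^{5j}\le1/\sigma$, and estimate the other blocks by zero, at a total cost of at most $C\sigma^{2/5}$. This estimator is fast and satisfies ii).

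**Proof of iii).** Given $\sigma$, let $j$ be the smallest integer such that

$$\tau:=2^{-5j}/\sigma\le1/(8\sqrt{L_j}).$$

For small $\sigma$, we have $4^{-j}\ge c_A\sigma^{2/5}\lambda^{-1/5}$. It suffices to show that a fast estimator cannot have maximal risk at most $4^{-j}/800$ for infinitely many $\sigma$.

Take $k=k_j$ and form $(W,Y)$ as in Section 4.2, so that $N=N_j$. Under the alternative, the matrix $M^*=2^{-5j}\mathbb 1_S\mathbb 1_S^\top$ belongs to $\mathcal S_j$, and $\|M^*\|^2=4^{-j}$. We simulate the observation of the sequence whose only nonzero block is $M^*$. For the off-diagonal entries we follow Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

Let $\phi$ be the standard normal density and $\nu=\sqrt2\,\tau$. For $a<b$, draw $\xi_{ab}$ from $\phi(\cdot-\nu)$ if $W_{ab}=1$. Otherwise, draw it from the density proportional to $[2\phi-\phi(\cdot-\nu)]_+$. We have

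$$\int[\phi(x-\nu)-2\phi(x)]_+\,dx\le\mathbb P\big[\mathcal N(0,1)>(\log2)/\nu-\nu/2\big]\le N^{-4}.$$

Given $S$, the $\xi_{ab}$ are therefore within $o(1)$ in total variation of independent $\mathcal N(\nu\mathbb 1_{a,b\in S},1)$ variables. With independent standard normal variables $\xi'_{ab}$, set

$$X_{ab}=\frac{\sigma(\xi_{ab}+\xi'_{ab})}{\sqrt2},\qquad X_{ba}=\frac{\sigma(\xi_{ab}-\xi'_{ab})}{\sqrt2},\qquad X_{aa}=\sigma Y_a .$$

By Lemma 5, this matrix is within $o(1)$ of $M^*+\sigma Z$ in total variation. The other blocks are pure noise, generated when the algorithm reads them.

Suppose that the maximal risk is at most $4^{-j}/800$. With probability at least $0.9-o(1)$, block $j$ of the estimator then satisfies

$$\|\hat M-M^*\|^2\le k^22^{-10j}/80 .$$

The rows of $M^*$ have norm $2^{-5j}\sqrt k$ on $S$ and vanish elsewhere. Let $\hat S$ be the set of the rows of $\hat M$ whose norm exceeds half of this value. Each element of $\hat S\triangle S$ contributes at least $2^{-10j}k/4$ to the squared error. Hence $|\hat S\triangle S|\le k/20$, and $\hat S$ is dense by Lemma 6.

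At most $5j$ values of $\sigma$ lead to a given $j$, and they all satisfy $\sigma\ge2^{-5j}$. We try each of them, and reject the null hypothesis if a dense set is found. This test runs in polynomial time, and the sum of its errors is at most $0.1+o(1)$ for infinitely many $k$. This contradicts Assumption 1. □

## 6 Appendix: proof of Proposition 1

Let $\Delta$ be the diameter of $\mathcal S$. A two-point argument on a segment of $\mathcal S$ gives $R(\mathcal S)\ge c(\Delta\wedge1)^2$. The risk of the m.l.e. is at most $\Delta^2$, so we may assume that $\Delta\ge1$. Then $\eta^2:=8R(\mathcal S)\ge c$.

If $J\ge2$ points of $\mathcal S$ are $\eta$-separated and lie in a ball of radius $2\eta$, Fano's lemma gives

$$R(\mathcal S)\ge\frac{\eta^2}4\left(1-\frac{2\eta^2+\log2}{\log J}\right).$$

Hence $\log J\le D:=4\eta^2+2\log2\le C\eta^2$. A contraction towards a point of $\mathcal S$ maps $\mathcal S$ into itself. Therefore, for all $r\ge\eta$, the part of $\mathcal S$ within distance $2r$ of one of its points is covered by $e^D$ balls of radius $r$ centered in $\mathcal S$.

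Let $\mathcal T$ be a maximal $\eta$-separated subset of $\mathcal S$, and let $s\in\mathcal S$. By iteration, at most $e^{jD}$ points of $\mathcal T$ lie within distance $2^j\eta$ of $s$, for each $j\ge1$. The variable

$$V=\max_{v\in\mathcal T}\left[\langle Z,v-s\rangle-\|v-s\|^2/4\right]$$

thus satisfies

$$\mathbb E\,e^{V/4}\le\sum_{v\in\mathcal T}e^{-\|v-s\|^2/32}\le e^D+\sum_{j\ge2}e^{jD-4^{j-1}\eta^2/32}\le e^{C\eta^2}.$$

In particular $\mathbb EV\le C\eta^2$. The m.l.e. is the projection of $X$ onto $\mathcal S$, and it lies within distance $\eta$ of a point of $\mathcal T$. Hence

$$\|\hat s-s\|^2\le\langle Z,\hat s-s\rangle\le\eta\|Z\|+V+\tfrac12\|\hat s-s\|^2+\tfrac12\eta^2 .$$

Its risk is at most $2\eta\sqrt d+C\eta^2\le C\sqrt d\,R(\mathcal S)$. □
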